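# A short proof of polynomiality of sparsest cuts with fixed number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Choi showed that a sparsest cut of an undirected graph can be found in $2^{O(k)}\times$ polynomial time when $k$ vertices cover all demand pairs. We give a short proof: solve $2^k$ linear programs and take a level set of the best solution.

*Keywords:* Sparsest cut problem; Fixed number of sources; Linear programming

## 1. Introduction

The sparsest cut problem asks where a network has the least capacity relative to the demand that must cross it.

**Problem 1.1** (*Sparsest cut problem*). We are given an undirected graph $G=(V,E)$ with integer capacities $c_e\ge 0$, and vertex pairs $(s_1,t_1),\dots,(s_l,t_l)$ with integer demands $d_i\ge 0$. For $U\subseteq V$, let $c(U)$ be the total capacity of the edges with exactly one end in $U$, and $\mathrm{dem}(U)$ the total demand of the pairs with exactly one end in $U$. Among the sets with $\mathrm{dem}(U)>0$, find one of least *sparsity* $c(U)/\mathrm{dem}(U)$.

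We assume that some pair of distinct vertices has positive demand, since otherwise there is no set to find. The least sparsity $\Phi\ge 0$ then satisfies

$$c(U)\ \ge\ \Phi\,\mathrm{dem}(U)\qquad\text{for every } U\subseteq V, \tag{1}$$

including the sets of zero demand.

The general problem is NP-hard [9]. An instance has *$k$ sources* if some set $S$ of $k$ vertices meets every pair. Motivated by the vulnerability of networks with few servers, Hong and Choi [6] established that *an instance with $k$ sources can be solved exactly in $2^{O(k)}\times$ a time polynomial in the input size.* This note gives a simpler proof of their theorem.

The proof in [6], the only published one we know, enumerates the subsets $Q\subseteq S$ that may lie on one side of the cut. For each $Q$ it builds a graph with $k$ super-sinks and parametric capacities, relates the sparsities in the two graphs, excludes degenerate cuts by a case analysis, and locates the parameter by binary search. We keep only the enumeration. The set $Q$ serves to attach a sign to each demand, after which one linear program suffices. There is no auxiliary graph, parameter search, precision estimate or case analysis. The only result we quote is that linear programs can be solved in polynomial time [7], where [6] uses maximum flows. A closing remark, not needed for the proof, shows that the same signs also give a maximum flow algorithm.

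The tools are standard. Decomposing distances on a line into cuts underlies the rounding methods of Linial, London and Rabinovich [8] and Aumann and Rabani [1]. Normalizing the denominator of a ratio is the device of Charnes and Cooper [3], and Charikar [2] solved the densest subgraph problem exactly with a normalized linear program and its level sets. Signed sums of commodities are familiar from two-commodity flows [11]. Our contribution is to observe that these tools prove the theorem directly.

For unrestricted $k$, Günlük [5] bounded the flow–cut gap by $O(\log k)$, and Elkin, Filtser and Neiman [4] gave an $\tilde O(\sqrt{\log k})$-approximation algorithm. Those results do not give an exact solution.

## 2. Linear programs for the case with $k$ sources

If $S$ is not supplied, a cover of size at most $k$ can be found in $2^k\times$ polynomial time by branching, to depth $k$, on the two ends of an uncovered pair. We name the ends of each pair so that $s_i\in S$. For $x\in\mathbb R^V$ and $Q\subseteq S$, define

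$$C(x)=\sum_{uv\in E}c_{uv}\,|x_u-x_v|,$$

$$L_Q(x)=\sum_{i:\,s_i\in Q}d_i\,(x_{s_i}-x_{t_i})+\sum_{i:\,s_i\notin Q}d_i\,(x_{t_i}-x_{s_i}).$$

**Problem 2.1.** Given $Q\subseteq S$, minimize $C(x)$ over $x\in\mathbb R^V$ subject to $L_Q(x)=1$.

This is a linear program: replace $|x_u-x_v|$ by a variable $y_{uv}$ with $-y_{uv}\le x_u-x_v\le y_{uv}$. Its objective is nonnegative, so it has an optimal solution whenever it is feasible. We first turn a sparsest cut into a solution, and then turn a solution back into a cut.

**Lemma 2.2.** *For some $Q\subseteq S$, Problem 2.1 has a feasible solution of value $\Phi$.*

**Proof.** Let $U$ be a sparsest cut, let $\chi_U$ be its indicator vector, and put $Q=U\cap S$. The $i$th difference in $L_Q(\chi_U)$ is $1$ if $U$ separates $s_i$ from $t_i$, and $0$ otherwise. Thus $L_Q(\chi_U)=\mathrm{dem}(U)$. Since $C(\chi_U)=c(U)$, the vector $\chi_U/\mathrm{dem}(U)$ is feasible and has value $\Phi$. □

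**Proposition 2.3.** *Suppose that $C(x)\le\Phi$ and $L_Q(x)=1$ for some $Q\subseteq S$. Then some level set $U_\theta=\{v: x_v>\theta\}$ has positive demand, and every such level set is a sparsest cut.*

**Proof.** The values $\theta\in\mathbb R$ for which $U_\theta$ separates two vertices $u$ and $v$ form an interval of length $|x_u-x_v|$. Hence

$$\int c(U_\theta)\,d\theta=C(x)\le\Phi,$$

$$\int \mathrm{dem}(U_\theta)\,d\theta=\sum_i d_i\,|x_{s_i}-x_{t_i}|\ \ge\ L_Q(x)=1.$$

By the second line, some level set has positive demand. By both lines, the function $c(U_\theta)-\Phi\,\mathrm{dem}(U_\theta)$ has integral at most $0$. This function is nonnegative by (1), and each level set occurs on an interval of positive length. Therefore $c(U_\theta)=\Phi\,\mathrm{dem}(U_\theta)$ for every $\theta$. □

The algorithm solves Problem 2.1 for all $Q\subseteq S$, skips the infeasible programs, and keeps a solution $x$ of least value. By Lemma 2.2, $x$ exists and $C(x)\le\Phi$. The thresholds $\theta=x_v$, $v\in V$, give all level sets other than $V$, and the algorithm returns any one with positive demand. By Proposition 2.3, there is such a set and it is a sparsest cut. Each of the $2^k$ programs has polynomial size, so the total time is $2^k\times$ a polynomial in the input size. This proves the theorem.

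**Remark 2.4.** The finer bound in [6], of $2^k$ times a logarithmic number of maximum flow computations, can also be recovered from the forms $L_Q$. We have $L_Q(\chi_U)\le\mathrm{dem}(U)$ term by term, with equality for $Q=U\cap S$. So for $\beta\ge0$, we have $\Phi<\beta$ if and only if

$$c(U)-\beta L_Q(\chi_U)<0 \tag{2}$$

for some $Q$ and $U$. Any such $U$ has positive demand and sparsity below $\beta$.

For fixed $Q$, a standard construction [10] minimizes the left side of (2). Write $\beta L_Q(x)=\sum_v w_vx_v$ and add two vertices $p,q$. Join each $v$ by an edge of capacity $|w_v|$ to $p$ if $w_v>0$, and to $q$ if $w_v<0$. The capacity of the $p$–$q$ cut $U\cup\{p\}$ is the left side of (2) plus the constant $\sum_v\max(w_v,0)$. Thus $2^k$ maximum flow computations test whether $\Phi<\beta$.

Put $D=\sum_i d_i$ and $K=\sum_e c_e$. Binary search finds the least integer $j\in[1,KD^2+1]$ with $\Phi<j/D^2$, together with a cut of sparsity below $j/D^2\le\Phi+1/D^2$. Sparsities are fractions with denominators at most $D$, so distinct ones differ by at least $1/D^2$. This cut is therefore optimal, and it is found with $O(2^k\log(KD+2))$ maximum flow computations.
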